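# Minimax Multi-task Learning on Gaussian Mixture Models with Small Tasks and a Majority of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Related clustering problems can share a discriminant direction even when their means and covariances differ. We consider $K$ tasks in dimension $p$. An unknown subset $S$ follows binary Gaussian mixture models (GMMs) whose discriminant coefficients lie within distance $h$ of a common center, and the other tasks are arbitrary. We construct an estimator whose error on every task $k\in S$ is of order
$$\sqrt{p/n_S}+\sqrt{(\log K)/n_k}+h\wedge\sqrt{p/n_k},$$
where $n_k$ is the task's sample size and $n_S=\sum_{k\in S}n_k$. This rate is minimax optimal. Compared with the theorem of Tian, Weng, Xia and Feng, the contamination term disappears, any fixed proportion $\epsilon<1$ of independent outlier tasks is allowed, and the requirement $n_k\gtrsim p$ is removed. When the separation exceeds an explicit constant, the estimator runs in polynomial time and needs no initial values. At any smaller constant separation, it needs either weakly informative initial directions or an exhaustive search. We also treat outliers that depend on the clean data, for which the threshold on $\epsilon$ is $1/2$.

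*Keywords: Multi-task learning, Gaussian mixture models, robustness, minimax rate, filtering, initialization*

## 1 Introduction

### 1.1 Gaussian mixture models (GMMs)

A binary GMM with common covariance is the law
$$Z\sim(1-w)\mathcal N(\mu_1,\Sigma)+w\mathcal N(\mu_2,\Sigma).$$
Write $\nu=\mu_2-\mu_1$, $\beta=\Sigma^{-1}\nu$ and $\delta=\beta^\top(\mu_1+\mu_2)/2$. The Bayes rule assigns $z$ according to the sign of
$$l(z)=\beta^\top z-\delta+\log\{w/(1-w)\}.\tag{1}$$
Thus clustering depends only on $\theta=(w,\beta,\delta)$. The separation is $\Delta=(\nu^\top\Sigma^{-1}\nu)^{1/2}$.

Finite-sample analyses of the EM algorithm usually assume a large separation and an accurate starting point [1, 3]. Finding such a point is a substantial problem when $\Sigma$ is unknown [8]. Moreover, a single task cannot estimate $\beta$ with far fewer than $p$ observations.

### 1.2 Multi-task learning and outlier tasks

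Tian, Weng, Xia and Feng [19] combined EM with the penalty of Duan and Wang [10]. With
$$\mathcal R_k=\sqrt{\frac p{n_S}}+\sqrt{\frac{\log K}{n_k}}+h\wedge\sqrt{\frac p{n_k}},\qquad n_{\max}=\max_{k\le K}n_k,$$
their Theorem 1 bounds the error on task $k$ by a constant times
$$\mathcal R_k+\epsilon\sqrt{(p+\log K)/n_{\max}},\tag{2}$$
where $\epsilon$ is the proportion of outlier tasks. It assumes $\epsilon<1/3$, $n_k\gtrsim p+\log K$, a sufficiently large separation, and accurate, aligned initial values for every task in $S$. Their lower bound does not match the last term of (2), and they leave this gap open. A similar dimension factor occurs for federated EM [18].

Two recent papers remove this factor in other problems. Tian, Li and Avella Medina [17] show that broad classes of penalized estimators incur it. They remove it by filtered gradient descent, up to logarithmic factors, for locally strongly convex risk minimization with $\epsilon<1/2$. Liu and Weng [15] remove it for principal component analysis by using matrix depth. Neither result covers our problem, where the likelihood is nonconvex and each task has about $p^2$ nuisance parameters. Chakraborty and Nandy [4] study the different question of thresholds for transfer-assisted clustering.

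The closest algorithmic work concerns supervised regression from batches. Kong et al. [13] and Jain et al. [12] use many small batches to find a low-dimensional subspace. The latter paper does this at every gradient step and uses a reference batch to guide the descent. Das et al. [7] allow a majority of adversarial batches, and Charikar, Steinhardt and Valiant [5] use a small trusted sample to select among candidates learned from untrusted data. We use these ideas, together with the technique of filtering along several leading eigenvectors [6, 9].

### 1.3 Our contributions and paper structure

1. We attain $\mathcal R_k$, with no additional logarithmic factor, for every fixed $\epsilon<1$ and with no lower bound on $n_k/p$. A matching lower bound holds in this larger range.
2. We remove the initialization assumption. The procedure takes polynomial time if the separation exceeds an explicit constant, even when every task has $n_k\ll p$.
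3. We attain the same rate at every constant separation. The time remains polynomial if each task has a direction along which its two means differ by some constant, however small.
4. For outliers chosen after inspecting the clean data, we attain $\mathcal R_k$ for every fixed $\epsilon<1/2$ when the sample sizes are comparable and $n_k\gtrsim p+\log K$. The threshold $1/2$ cannot be increased.

Section 2 gives the setting, the method and the results. Section 3 discusses their limits. All proofs are in the supplement.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[K]=\{1,\dots,K\}$, and $e_1$ for the first coordinate vector. For nonzero vectors, let
$$\rho(x,y)=\min_\pm\big\|x/\|x\|\pm y/\|y\|\big\|.$$
This is a metric on lines, and $\rho(x,y)\le2\|x-y\|/\|y\|$. For a subspace $V$, put $\rho(V,y)=\min_{0\ne x\in V}\rho(x,y)$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on the model constants $M,c_w,c_\Sigma,\Delta_0,\alpha,g_1$ introduced below.

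## 2 Multi-task Learning

### 2.1 Problem setting

There are $K\ge2$ tasks. The tasks in $S$ are independent, and task $k\in S$ has $n_k$ i.i.d. observations from a GMM with parameters $(w_k,\mu_{k1},\mu_{k2},\Sigma_k)$. As in [19], we assume
$$\|\mu_{k1}\|\vee\|\mu_{k2}\|\le M,\qquad c_w\le w_k\le1-c_w,\qquad c_\Sigma^{-1}I\preceq\Sigma_k\preceq c_\Sigma I,\qquad\min_{\bar\beta}\max_{k\in S}\|\beta_k-\bar\beta\|\le h.$$
The data outside $S$ have an arbitrary joint law. Except in Theorem 4, they are independent of the data in $S$. The procedure knows the model constants, but neither $S$ nor $h$.

Exchanging the component labels sends $\theta$ to $\theta^-=(1-w,-\beta,-\delta)$. With $|\theta|_*=|w|\vee\|\beta\|\vee|\delta|$, the estimation error is
$$d(\hat\theta,\theta)=|\hat\theta-\theta|_*\wedge|\hat\theta-\theta^-|_*.$$
For a clustering rule $\mathcal C$, let $\mathcal E_k(\mathcal C)$ be its error probability on a new observation from task $k$, minimized over the two labelings, minus the Bayes error.

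### 2.2 Method

For a unit vector $a$, the projection $a^\top Z$ is a univariate mixture. After ordering the components, its parameter $\vartheta(a)=(w,s_1,s_2,\sigma^2)$ lies in
$$\mathcal T=\{c_w\le w\le1-c_w,\ -M\le s_1\le s_2\le M,\ c_\Sigma^{-1}\le\sigma^2\le c_\Sigma\}.$$
We call $s_2-s_1=|a^\top\nu|$ the *gap*. We call $a$ an *anchor* if the gap is at least $g$, a constant fixed in Section 2.3. Define
$$f_\vartheta(s)=\cos\{\omega(s-s_1)\},\qquad\omega=\pi/(s_2-s_1).$$
The derivative of this function has mean zero under both components. As we verify in Lemma 2, it follows that, for $\vartheta=\vartheta(a)$,
$$\operatorname{Cov}(Z)^{-1}\operatorname{Cov}\{Z,f_\vartheta(a^\top Z)\}=-\frac{2w(1-w)e^{-\omega^2\sigma^2/2}}{1+w(1-w)\Delta^2}\,\beta.\tag{3}$$
Hence regression on the pseudo-label $f_\vartheta(a^\top Z)$ recovers the direction of $\beta$, even if $a$ is far from it. Only a univariate nuisance parameter needs to be estimated. This use of Stein's identity is related to non-Gaussian component analysis [2].

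We need five subroutines. An undefined output is replaced by a fixed default: $e_1$ for a direction, a point of $\mathcal T$ for a univariate fit, and zero otherwise.

**Uni$(a)$.** From $m$ observations, compute the empirical characteristic function $\hat\varphi$ of $a^\top Z$. Return a minimizer of $\max_{t\in F}|\hat\varphi(t)-\varphi_\vartheta(t)|$ over an $m^{-1/2}$-net of $\mathcal T$. Here $\varphi_\vartheta$ is the mixture's characteristic function, and $F$ is the finite set in Lemma 1.

**Pairs$(a,\hat\vartheta)$.** Convert disjoint pairs $Z,Z'$ of observations into
$$X=(Z-Z')/\sqrt2,\qquad Y=\{f_{\hat\vartheta}(a^\top Z)-f_{\hat\vartheta}(a^\top Z')\}/\sqrt2.$$

**LS$(V)$.** Return the normalized minimizer of $\sum_i(Y_i-b^\top X_i)^2$ over $b\in V$.

**Filter$(A_1,\dots,A_K;\ell,\Lambda)$.** The inputs are positive semidefinite matrices. Start with weights $q_j=1$ and repeat:

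- Take orthonormal eigenvectors $y_i$ for the $\ell$ largest positive eigenvalues of $A(q)=K^{-1}\sum_jq_jA_j$, or for all positive eigenvalues if there are fewer. Put $\chi_j=\sum_iy_i^\top A_jy_i$.
- If $K^{-1}\sum_jq_j\chi_j\le\Lambda$, return the $y_i$. Otherwise multiply each $q_j$ by $1-\chi_j/\max_{i:q_i>0}\chi_i$.

**Expand$(u,r)$.** This uses one block of pairs from each task and constants $\ell,\Lambda,\eta$ from Lemma 5. Put $\zeta=\eta^2r/8$. Obtain $[x]$ from a vector $x$ by normalizing it, rounding its coordinates to multiples of $\zeta/\sqrt p$, and normalizing again. We call such vectors *grid points*.

Grow a tree with root $[u]$ and depth $\lceil16/\eta^2\rceil$. At a node $x$, each task $j$ computes
$$G_j(x)=\frac1{m_j}\sum_{i=1}^{m_j}X_{ji}(Y_{ji}-\hat\lambda_jx^\top X_{ji}),$$
where $\hat\lambda_j$ is its least squares coefficient of $Y$ on $x^\top X$. Apply Filter to the matrices $G_j(x)G_j(x)^\top/r^2$. The children of $x$ are $[x\pm\eta ry_i]$. Return all nodes. Their number is bounded by a constant $N_0$.

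Each task splits its data into nine equal parts. Parts 5–9 are reserved for finding anchors in Section 2.4. Below, $A$ is a sufficiently large constant and $C_0=2\{c_\Sigma(c_\Sigma+M^2)\}^{1/2}$. Expand uses the constants of Lemma 5 for $\alpha$ and $\gamma=1/(24C_0)$.

**Algorithm 1** (for task $k$, given unit vectors $a_1,\dots,a_K$).

1. Each task $j$ runs Uni$(a_j)$ on part 1, and uses the result to convert parts 2 and 3 into pairs.
2. Put $r_t=2^{1-t}$,
$$\varepsilon_k=A\big\{\sqrt{p/(Kn_{\max})}+\sqrt{(\log K)/n_k}\big\},\qquad T=\#\{t\ge0:r_t\ge\varepsilon_k\}.$$
Divide parts 2 and 3 into blocks $t=0,\dots,T-1$. Block $t$ has a fraction $2^{t-T}$ of the pairs, rounded down. Set $u_0=e_1$.
3. For $t=0,\dots,T-1$:
   - Let $V_t$ be the span of Expand$(u_t,r_t)$, computed on block $t$ of part 2 of all tasks.
   - Let $\tilde u=\mathrm{LS}(V_t)$, computed on block $t$ of part 3 of task $k$.
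   - Set $u_{t+1}=\tilde u$ if $\rho(\tilde u,u_t)\le2r_t$, and $u_{t+1}=u_t$ otherwise.
4. Compute $u^{\rm loc}=\mathrm{LS}(\mathbb R^p)$ on part 3 of task $k$, and put $\bar r_k=A\sqrt{(p+\log K)/n_k}$. Set $\hat u=u_T$ if $\rho(u_T,u^{\rm loc})\le2\bar r_k$, and $\hat u=u^{\rm loc}$ otherwise.
5. Run Uni$(\hat u)$ on part 4 of task $k$, and return
$$\hat\theta_k=\Big(\hat w,\ \frac{\hat s_2-\hat s_1}{\hat\sigma^2}\,\hat u,\ \frac{\hat s_2^2-\hat s_1^2}{2\hat\sigma^2}\Big).$$

In Step 3, the other tasks only propose a subspace of bounded dimension. Task $k$ can fit within it using very few observations. The shrinking bound on the moves provides adaptation to $h$, and Step 4 is a comparison in the style of Lepski [14]. Filter uses outer products, so the labels of different tasks never need to be aligned.

The *median version* changes only the definition of $\tilde u$. Every task computes LS$(V_t)$ on block $t$ of its own part 3. Then $\tilde u$ is the fit around which the smallest closed $\rho$-ball contains more than $K/2$ of the fits, as in [11].

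### 2.3 Theory

**Assumption 1.** For constants $\alpha\in(0,1/2]$ and $\Delta_0>0$:

(i) $n_S\ge2\alpha Kn_{\max}$;

(ii) $\Delta_k\ge\Delta_0$ for all $k\in S$.

**Remark 1.** The balance condition $n_S\ge C_1|S|n_{\max}$ of [19] implies (i) with $\alpha=C_1(1-\epsilon)/2$. Thus every fixed $\epsilon<1$ is allowed. Define
$$J=\{j\in S:n_j\ge\alpha n_{\max}\}.$$
Since $n_S\le|J|n_{\max}+\alpha Kn_{\max}$, we have $|J|\ge\alpha K$.

The vectors $a_j$ can be obtained in three ways.

- **(A) Spectral initialization.** If $\Delta_0\ge15c_\Sigma/(\alpha\sqrt{c_w})$, use Algorithm 2.
- **(B) Supplied directions.** For any $\Delta_0>0$, use given unit vectors, independent of the data, with $|a_j^\top\nu_j|\ge g_1$ for $j\in S$. The constant $g_1>0$ is arbitrary.
- **(C) Exhaustive initialization.** For any $\Delta_0>0$, use Algorithm 3.

Put $g_0=\Delta_0/\sqrt{c_\Sigma}$, $\ell_0=\lceil M^2\rceil$ and $g=g_0/(8\sqrt{\ell_0})$. In mode (B), replace $g$ by $g\wedge g_1$.

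**Theorem 1 (Upper bound of the estimation error).** Under Assumption 1, in each of the three modes, with probability at least $1-K^{-1}$,
$$d(\hat\theta_k,\theta_k)\lesssim\sqrt{\frac p{n_S}}+\sqrt{\frac{\log K}{n_k}}+h\wedge\sqrt{\frac p{n_k}}\qquad\text{for all }k\in S.$$
In modes (A) and (B), the number of arithmetic operations and eigendecompositions is polynomial in $p$, $K$ and $n_{\max}$, with an absolute exponent.

**Theorem 2 (Upper bound of the excess mis-clustering error).** On the same event, the rule $\hat{\mathcal C}_k$ obtained by substituting $\hat\theta_k$ into (1) satisfies $\mathcal E_k(\hat{\mathcal C}_k)\lesssim\mathcal R_k^2$ for all $k\in S$.

For example, take $K=p$, $h=0$ and equal sample sizes $n$.

- If $n\asymp p$ and $\epsilon=1/4$, the bound (2) is of constant order. Theorem 1 gives $\sqrt{(\log p)/p}$.
- If $n=\log^2p$ and $\epsilon=0.99$, the bound (2) is unavailable. Theorem 1 gives consistency on every task in $S$.

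**Remark 2.** The second assertion of [19, Theorem 1] is the single-task rate $\sqrt{(p+\log K)/n_k}$ for the means and covariance. It is retained when $n_k\ge A(p+\log K)$. Substitute Uni$(a_k)$ and fresh sample moments into (S.4) below to estimate $\nu$. Then use $\mathbb EZ=\mu_1+w\nu$ and $\operatorname{Cov}(Z)=\Sigma+w(1-w)\nu\nu^\top$. Each substituted quantity has error of that order, and the substitutions are locally Lipschitz.

The next result extends the lower bounds of [19] to arbitrarily small $n/p$.

**Theorem 3 (Lower bounds).** Let $p\ge2$, $M\ge\Delta_0$, $n_k=n$ for all $k$, and $|S|\ge2\alpha K$. Write $\mathcal R$ for the common value of $\mathcal R_k$. Then, even if $S$ and $h$ are known,
$$\inf_{\hat\theta}\sup\mathbb P\Big\{\max_{k\in S}d(\hat\theta_k,\theta_k)\ge c(\mathcal R\wedge1)\Big\}\ge\frac12,\qquad\inf_{\hat{\mathcal C}}\sup\mathbb P\Big\{\max_{k\in S}\mathcal E_k(\hat{\mathcal C}_k)\ge c(\mathcal R^2\wedge1)\Big\}\ge\frac12.$$
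The suprema are over the models of Section 2.1 with $\Delta_k\ge\Delta_0$.

**Theorem 4 (Dependent outliers).** Allow the data outside $S$ to depend arbitrarily on the data in $S$.

(i) Suppose Assumption 1 holds, $|J|\ge(1/2+\alpha)K$, and $n_k\ge A(p+\log K)$ for all $k\in S$. Then Theorems 1 and 2 hold for the median version.

(ii) In the setting of Theorem 3, let $h=0$ and $|S|=s\le(K+1)/2$, with $S$ unknown and included in the supremum. Then both lower bounds hold with $\mathcal R$ replaced by $\sqrt{p/n}$ and $1/2$ replaced by $1/4$.

### 2.4 Initialization

A task *selects* from a finite list of unit vectors by running Uni on each and keeping one with the largest fitted gap. Call task $j$ *large* if $n_j\ge A(p+\log K)$. A large task finds its anchor alone, and the other tasks select from a common list.

**Algorithm 2** (spectral initialization).

1. On part 5, each task computes the empirical second moment $\hat\Gamma_j$ of the differences $X$. Apply Filter$(\hat\Gamma_1,\dots,\hat\Gamma_K;\ell_0,6c_\Sigma\ell_0/\alpha)$.
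2. Each task selects from the returned vectors on part 6, runs Uni along its selection on part 7, and converts part 8 into pairs.
3. On these pairs, compute $\mathcal U=\mathrm{Expand}(e_1,2)$, with the constants of Lemma 5 for $\alpha/4$ and $\gamma=g_0/(16M)$.
4. A large task takes a leading eigenvector of $\hat\Gamma_j$ as $a_j$. Every other task selects from $\mathcal U$ on part 9.

For the exhaustive search, put $D=4C_0+6$ and $\zeta_0=g_0/\{4M(D+1)\}$. Let $\mathcal N$ be a $\zeta_0/2$-net of the unit sphere with $|\mathcal N|\le e^{Cp}$. Call two points *far apart* if their $\rho$-distance exceeds $D\zeta_0$.

**Algorithm 3** (exhaustive initialization).

1. For every unordered pair of far-apart points of $\mathcal N$, let $E$ be their span. Each task selects from an orthonormal basis of $E$ on part 5, runs Uni along its selection on part 6, and computes LS$(E)$ on the resulting pairs from part 7. It votes for the point closer to its fit, with ties broken by a fixed rule.
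2. Say that $I\subseteq[K]$ *supports* $u$ if $|I|\ge\alpha K$ and at most $\alpha^2K/8$ members of $I$ vote against $u$ in each of its contests. Let $\mathcal U$ be a maximal set of supported points that are pairwise far apart.
3. On part 9, a large task selects from $\mathcal N$, and every other task selects from $\mathcal U$.

**Theorem 5 (Correctness of the initialization).** Suppose Assumption 1 holds, and let $c_*>0$ be a sufficiently small constant. Fix $k\in S$ with $\mathcal R_k\le c_*$. In modes (A) and (C), the following hold with probability at least $1-8K^{-8}$:

(i) $a_j$ is an anchor for every large task $j\in S$;

(ii) if $h\le c_*$, then $a_j$ is an anchor for every $j\in J\cup\{k\}$.

## 3 Discussions

A fixed proportion of independent outlier tasks does not affect the minimax rate in this model. Since the procedure does not know $S$, Theorem 1 also applies to each of several independent groups of similar tasks, provided the group satisfies Assumption 1.

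The results have several limits. The size of the tree in Expand is a very large constant, so we make no claim about practical speed. The separation threshold in mode (A) is polynomial in the model constants, whereas the threshold for initialized EM in [19] is logarithmic. Below our threshold, and without supplied directions, we use time exponential in $p+K$. The evidence in [8] suggests a computational obstacle in that setting even for one task. We have not treated more than two components, or dependent outliers when $n_k\ll p$.

## References

[1] S. Balakrishnan, M. Wainwright and B. Yu. Statistical guarantees for the EM algorithm. *Ann. Statist.*, 2017.

[2] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

[3] T. Cai, J. Ma and L. Zhang. CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.*, 2019.

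[4] A. Chakraborty and S. Nandy. Transfer learning in high-dimensional clustering. arXiv:2607.25031.

[5] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[6] Y. Cherapanamjeri, S. Mohanty and M. Yau. List decodable mean estimation in nearly linear time. arXiv:2005.09796.

[7] A. Das, A. Jain, W. Kong and R. Sen. Efficient list-decodable regression using batches. arXiv:2211.12743.

[8] D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[9] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.

[10] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.

[11] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[12] A. Jain, R. Sen, W. Kong, A. Das and A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.

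[13] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[14] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

[15] D. Liu and H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733.

[16] H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.*, 1963.

[17] Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

[18] Y. Tian, H. Weng and Y. Feng. Towards the theory of unsupervised federated learning. arXiv:2310.15330.

[19] Y. Tian, H. Weng, L. Xia and Y. Feng. Robust unsupervised multi-task and transfer learning on Gaussian mixture models. arXiv:2209.15224.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

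# Supplementary Materials

## S.1 Proof of Theorem 1

We use Hoeffding's and Bernstein's inequalities and the standard reduction of operator norms to $1/4$-nets of size $9^p$ [20, Chapters 2 and 4]. "With high probability" (w.h.p.) means with probability at least $1-K^{-8}$, conditionally on the data already fixed.

For $j\in S$, put $v_j=\beta_j/\|\beta_j\|$. The eigenvalue bounds give $\Delta_j/\sqrt{c_\Sigma}\le\|\beta_j\|\le\sqrt{c_\Sigma}\Delta_j$. Hence $g_0\le v_j^\top\nu_j\le2M$. For unit $u$ and $j,k\in S$, it follows that
$$|u^\top\nu_j|\ge g_0-2M\rho(u,v_j),\qquad\rho(v_j,v_k)\le4h/g_0.\tag{S.1}$$

### S.1.1 Lemmas

**Lemma 1.** There is a finite set $F$, depending only on the model constants, such that the following hold for the output $\hat\vartheta$ of Uni$(a)$.

(i) For every $\vartheta\in\mathcal T$ such that $\vartheta$ or $\hat\vartheta$ has gap at least $g$,
$$\|\hat\vartheta-\vartheta\|\le C\Big\{\max_F|\hat\varphi-\varphi_\vartheta|+m^{-1/2}\Big\}.$$
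For fixed $a$ and $\vartheta=\vartheta(a)$, the right side exceeds $t$ with probability at most $Ce^{-cmt^2}$.

(ii) If a fixed list $\mathcal U$ contains a vector with gap at least $2g$, selection returns an anchor with probability at least $1-C|\mathcal U|e^{-cm}$.

The differences $X$ from a task in $S$ are centered and have bounded sub-Gaussian norm in every direction. Their covariance is $\Gamma=\Sigma+w(1-w)\nu\nu^\top$, with eigenvalues in $[c_\Sigma^{-1},c_\Sigma+M^2]$. Also $|Y|\le\sqrt2$. Thus $b=\Gamma^{-1}\mathbb E(XY)$ satisfies $\|b\|\le C$. Call the law of the pairs *regular* if $\|b\|\ge b_0$, where $b_0$ is the constant in the next lemma.

**Lemma 2.** There is a constant $b_0>0$ with the following property. Let $a$ be an anchor, let $\hat\vartheta$ use $m$ observations, and let $0<t\le1$. With probability at least $1-Ce^{-cmt^2}$, the law of fresh pairs given $\hat\vartheta$ is regular and satisfies $\rho(b,\beta)\le t$.

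**Lemma 3.** For $m$ regular pairs, a fixed nonzero subspace $V$, and $t>0$,
$$\mathbb P\{\rho(\mathrm{LS}(V),b)>C_0\rho(V,b)+t\}\le\exp(C\dim V-cmt^2).$$

**Lemma 4.** Let $I\subseteq[K]$ with $|I|\ge\alpha K$. Suppose $K^{-1}\sum_{j\in I}\operatorname{tr}(PA_j)\le\alpha\Lambda/2$ for every orthogonal projection $P$ of rank at most $\ell$. Then the output of Filter satisfies $\sum_{j\in I}q_j\ge\alpha K/2$ and
$$z^\top A(q)z\le\Lambda\max_i(z^\top y_i)^2+\Lambda\|z\|^2/\ell\qquad\text{for all }z.\tag{S.2}$$
On any input, Filter makes at most $K$ updates.

**Lemma 5.** Given $\alpha$ and $\gamma\in(0,1)$, there are constants $\ell,\Lambda,\eta$ and $c_1\in(0,\gamma]$ with the following property. Fix a unit vector $v$, a radius $r\in(0,2]$, and a set $I$ with $|I|\ge\alpha K$. Suppose the tasks in $I$ have independent blocks of at least $m$ regular pairs, with $\rho(b_j,v)\le c_1r$.

There is an event depending only on these blocks, of probability at least
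$$1-\exp\{C(p+K)-cKmr^2\},\tag{S.3}$$
on which the following holds. For all values of the other blocks and all $u$ with $\rho(u,v)\le r$, some node of Expand$(u,r)$ is within $\rho$-distance $\gamma r$ of $v$.

Moreover, for such $u$, the span of the nodes belongs to a family of at most $e^{Cp}$ subspaces determined by $v$ and $r$. Here $c$ and $C$ may also depend on $\gamma$.

### S.1.2 Main proof of Theorem 1

We choose $A$ large and then $c_*$ small. Fix $k\in S$. The loss is bounded, so we may assume $\mathcal R_k\le c_*$. Then
$$n_k\ge c_*^{-2}\log K,\qquad Kn_{\max}\ge c_*^{-2}(p\vee K\log K).$$
If $h>c_*$, then also $\sqrt{p/n_k}\le c_*$, so task $k$ is large.

Condition on the outlier data, on parts 5–9, and on any supplied directions. By Theorem 5, or by assumption in mode (B), we may suppose that task $k$ has an anchor. If $h\le c_*$, so does every task in $J$. Since $n_j\ge\alpha n_k$ on $J$, Lemma 2 shows that w.h.p. all these tasks have regular pairs with
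$$\rho(b_j,v_j)\lesssim\sqrt{(\log K)/n_k}.$$
Condition also on part 1, and put $v=b_k/\|b_k\|$.

**(I) The local estimator.** By Lemma 3, w.h.p. $\rho(u^{\rm loc},v)\le\bar r_k$. If Step 4 accepts $u_T$, then $\rho(u_T,v)\le3\bar r_k$. If it rejects $u_T$, then $\rho(u_T,v)>\bar r_k$. In both cases,
$$\rho(\hat u,v)\le3\{\bar r_k\wedge\rho(u_T,v)\}.$$
When $h>c_*$, this already gives $\rho(\hat u,v)\lesssim\mathcal R_k$.

**(II) The iteration.** Suppose $h\le c_*$. By (S.1),
$$h':=\max_{j\in J}\rho(b_j,v)\lesssim h+\sqrt{(\log K)/n_k}.$$
Let $t^*=\#\{t\ge0:r_t\ge\varepsilon_k\vee(h'/c_1)\}$, so that $t^*\le T$. We claim that $\rho(u_t,v)\le r_t$ for all $t\le t^*$. This is immediate for $t=0$, so we may assume $T\ge1$.

Let $m_{jt}$ be the block sizes. We have $2^{-T}\ge\varepsilon_k/4\ge\varepsilon_k^2/8$. For large $A$, rounding therefore loses at most a factor two for $j\in J\cup\{k\}$. Since $r_t\ge2^{T-1-t}\varepsilon_k$,
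$$m_{kt}r_t^2\ge cA^22^{T-t}\log K,\qquad K\min_{j\in J}m_{jt}r_t^2\ge cA^22^{T-t}(p+K\log K).$$
The failure probabilities in (S.3) are thus summable over $t$, and w.h.p. the event of Lemma 5 holds in every round $t<t^*$.

If $\rho(u_t,v)\le r_t$, this event gives $\rho(V_t,v)\le\gamma r_t$. The block used for $\tilde u$ is independent of $V_t$. By Lemma 3,
$$\rho(\tilde u,v)\le C_0\gamma r_t+r_t/4\le r_t/2,$$
except with probability $\exp(CN_0-cm_{kt}r_t^2)$. These probabilities sum to at most $K^{-8}$. Since $\rho(\tilde u,u_t)\le3r_t/2$, the move is accepted, and the claim follows by induction.

Every later move has length at most $2r_t$. Therefore
$$\rho(u_T,v)\le r_{t^*}+2\sum_{t\ge t^*}r_t=5r_{t^*}\lesssim\varepsilon_k+h'.$$
Together with (I) and $Kn_{\max}\ge n_S$, this gives $\rho(\hat u,v_k)\lesssim\mathcal R_k$ in both cases.

**(III) The remaining parameters.** Label the components so that $\|\hat u-v_k\|=\rho(\hat u,v_k)$. For each $t\in F$, the map $u\mapsto\mathbb Ee^{itu^\top Z}$ is $C$-Lipschitz. Part 4 is independent of $\hat u$, so w.h.p.
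$$\max_F|\hat\varphi-\varphi_{\vartheta(v_k)}|\lesssim\sqrt{(\log K)/n_k}+\|\hat u-v_k\|\lesssim\mathcal R_k.$$
The gap of $\vartheta(v_k)$ is at least $g_0\ge g$, so Lemma 1 gives $\|\hat\vartheta-\vartheta(v_k)\|\lesssim\mathcal R_k$.

The formula in Step 5 is Lipschitz in $(\hat\vartheta,\hat u)$. At $(\vartheta(v_k),v_k)$ it equals $\theta_k$, because $v_k^\top\nu_k/(v_k^\top\Sigma_kv_k)=\|\beta_k\|$. This proves the bound for task $k$, with failure probability at most $16K^{-8}$. A union bound over $k$ finishes the statistical claim.

Finally, Uni searches $O(m^2)$ points, the trees have bounded size, Filter makes at most $K$ updates, and $T\lesssim\log(2n_{\max})$. This proves the claim about running time. ∎

### S.1.3 Proofs of lemmas

*Proof of Lemma 1.* Let $F_N=2^{-N}\mathbb Z\cap[0,N]$. We first show that, for some $N$,
$$\|\vartheta-\vartheta'\|\le N\max_{F_N}|\varphi_\vartheta-\varphi_{\vartheta'}|$$
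whenever $\vartheta,\vartheta'\in\mathcal T$ and $\vartheta$ has gap at least $g$.

Otherwise, choose a violating pair $\vartheta_N\ne\vartheta_N'$ for each $N$. Along a subsequence, both members converge and their normalized difference converges to a unit vector $(z_0,z_1,z_2,z_3)$. The limits have equal characteristic functions. Finite normal mixtures are identifiable [16], so the limits are the same point $\vartheta$, which has $s_1<s_2$.

The derivative of $\varphi_\vartheta(t)$ in the direction $z$ then vanishes for all $t\ge0$. After removing the factor $e^{-\sigma^2t^2/2}$, this says
$$\{-z_0+(1-w)(iz_1t-z_3t^2/2)\}e^{is_1t}+\{z_0+w(iz_2t-z_3t^2/2)\}e^{is_2t}=0.$$
Distinct exponentials are linearly independent over polynomials. Hence $z=0$, a contradiction.

Take $F=F_N$. The map $\vartheta\mapsto\varphi_\vartheta(t)$ is Lipschitz for $t\in F$, so the definition of Uni gives
$$\max_F|\varphi_{\hat\vartheta}-\varphi_\vartheta|\le2\max_F|\hat\varphi-\varphi_\vartheta|+Cm^{-1/2}.$$
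This and Hoeffding's inequality prove (i).

For (ii), work on the event that the bound in (i) is at most $g/4$ for every vector of $\mathcal U$. Some fitted gap is then at least $3g/2$. Part (i) therefore applies to the selected vector, and its true gap is at least $g$. ∎

*Proof of Lemma 2.* Label the components so that $a^\top\nu>0$, and write $f=f_{\vartheta(a)}$. Under the two components, $f(a^\top Z)$ has means $e^{-\omega^2\sigma^2/2}$ and $-e^{-\omega^2\sigma^2/2}$, while $f'(a^\top Z)$ has mean zero.

By Gaussian integration by parts, the covariance of $Z$ and $f(a^\top Z)$ within either component is $\Sigma a\,\mathbb Ef'(a^\top Z)=0$. Only the covariance between components remains:
$$\operatorname{Cov}\{Z,f(a^\top Z)\}=-2w(1-w)e^{-\omega^2\sigma^2/2}\nu.\tag{S.4}$$
Since $\Gamma\beta=\{1+w(1-w)\Delta^2\}\nu$, identity (3) follows. Call its right side $b^\circ$. As $\omega\le\pi/g$, we have $\|b^\circ\|\ge2b_0$ for a constant $b_0>0$.

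If $\|\hat\vartheta-\vartheta(a)\|\le g/4$, then
$$|f_{\hat\vartheta}(s)-f(s)|\le C(1+|s|)\|\hat\vartheta-\vartheta(a)\|.$$
Also $\mathbb E(XY)=\operatorname{Cov}\{Z,f_{\hat\vartheta}(a^\top Z)\}$. Cauchy–Schwarz in each direction gives $\|b-b^\circ\|\le C\|\hat\vartheta-\vartheta(a)\|$. Now apply Lemma 1(i) with a small constant multiple of $t$. ∎

*Proof of Lemma 3.* We may assume $t\le2$. The population minimizer $b_V$ is the projection of $b$ onto $V$ in the inner product defined by $\Gamma$. The eigenvalue bounds give
$$\|b_V-b\|\le(C_0/2)\|b\|\rho(V,b).$$
Restrict the empirical versions of $\Gamma$ and $\mathbb E(XY)$ to $V$. By Bernstein's inequality and a net of its unit sphere, both have error at most $c't$, except with probability $\exp(C\dim V-cmt^2)$. For small $c'$, the empirical minimizer is then within $b_0t/2$ of $b_V$. The inequality $\rho(x,b)\le2\|x-b\|/\|b\|$ completes the proof. ∎

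*Proof of Lemma 4.* Every update sets at least one positive weight to zero. In each update, the share of the removed weight that comes from $I$ is
$$\frac{\sum_{j\in I}q_j\chi_j}{\sum_jq_j\chi_j}\le\frac\alpha2.$$
At most $K$ weight is removed in total, so at least $\alpha K/2$ remains on $I$. At termination, the selected eigenvalues sum to at most $\Lambda$, and every other eigenvalue is at most $\Lambda/\ell$. This gives (S.2). ∎

*Proof of Lemma 5.* We may assume that $mr^2$ exceeds a large constant, since (S.3) is otherwise vacuous for large $C$.

*(a) One task at one node.* Fix a unit vector $x$ and a task in $I$, and drop its index. Put
$$H=\Gamma-\frac{\Gamma xx^\top\Gamma}{x^\top\Gamma x}.$$
The population version of $G(x)$ is $Hb$. We have $Hx=0$ and $\|H\|\le C$. For $e\perp x$,
$$e^\top He=\min_\lambda(e-\lambda x)^\top\Gamma(e-\lambda x)\ge\|e\|^2/c_\Sigma.$$
We claim that, for every unit $y$ and every $t>0$,
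$$\mathbb P\{|y^\top(G(x)-Hb)|>t\}\le Ce^{-cmt^2}.\tag{S.5}$$
The variable $y^\top G(x)$ is a function of the averages of $(y^\top X)Y$, $(x^\top X)Y$, $(y^\top X)(x^\top X)$ and $(x^\top X)^2$. This function is Lipschitz in a fixed neighborhood of their means. Bernstein's inequality proves (S.5) for $t$ below any given constant.

For larger $t$, note that the least squares residuals have mean square at most $2$. Cauchy–Schwarz gives $|y^\top G(x)|^2\le2y^\top\hat\Gamma y$, where $\hat\Gamma$ is the block's second moment. For $t$ above a sufficiently large constant, the event in (S.5) thus implies $y^\top\hat\Gamma y\ge t^2/8$. By Bernstein's inequality, this has probability at most $e^{-cmt^2}$.

Consequently $\|\mathbb EG_j(x)-H_jb_j\|\le C/\sqrt m$. The independent centered vectors $\xi_j(x)=G_j(x)-\mathbb EG_j(x)$ have sub-Gaussian norm at most $C/\sqrt m$ in every direction.

*(b) Uniformity over nodes.* A grid point within $\rho$-distance $R$ of $v$ comes from a lattice cube of side $\zeta/\sqrt p$ contained in one of the balls of radius $R+\zeta$ around $\pm v$. Comparing volumes shows that there are at most
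$$2\{\sqrt{2\pi e}\,(1+R/\zeta)\}^p\tag{S.6}$$
such points.

For fixed unit vectors $z\in\mathbb R^I$ and $y\in\mathbb R^p$, the sum $\sum_{j\in I}z_jy^\top\xi_j(x)$ has sub-Gaussian norm at most $C/\sqrt m$. Take nets for $z$ and $y$, and then use (S.6) with $R=2r$. For any constant $c_2>0$, with the probability in (S.3),
$$\Big\|\frac1K\sum_{j\in I}\xi_j(x)\xi_j(x)^\top\Big\|\le c_2r^2\tag{S.7}$$
for all grid points with $\rho(x,v)\le2r$. This is the event in the lemma.

*(c) Filter finds a useful direction.* Let $x$ be a grid point with $\varrho:=\rho(x,v)\in(\gamma r,2r]$. Choose the sign of $v$ so that $x^\top v\ge0$. Put $e=v-(x^\top v)x$ and $\bar e=e/\|e\|$. Then $\varrho/\sqrt2\le\|e\|\le\varrho$.

By (a) and $H_jv=H_je$, the vector $\mathbb EG_j(x)$ is within $C(c_1r+m^{-1/2})$ of one of $\pm\|b_j\|H_je$. Let $\kappa=b_0\gamma/(3c_\Sigma)$. For small $c_1$ and large $mr^2$, we obtain a constant $B$ such that
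$$\|\mathbb EG_j(x)\|\le Br,\qquad|\bar e^\top\mathbb EG_j(x)|\ge\kappa r\qquad(j\in I).$$
Now set, in this order,
$$\Lambda=\frac{8B^2}\alpha,\qquad\ell=\Big\lceil\frac{16\Lambda}{\alpha\kappa^2}\Big\rceil,\qquad c_2=\frac{B^2}\ell\wedge\frac{\alpha\kappa^2}8,\qquad\eta=\frac\gamma{\sqrt{2\ell}}.$$
By (S.7), the trace in the hypothesis of Lemma 4 is at most $2B^2+2\ell c_2\le\alpha\Lambda/2$. That lemma therefore applies. Using $(s+t)^2\ge s^2/2-t^2$ and discarding the nonnegative terms outside $I$,
$$\bar e^\top A(q)\bar e\ge\frac{\alpha\kappa^2}4-c_2\ge\frac{2\Lambda}\ell.$$
By (S.2), some $y=\pm y_i$ has $y^\top\bar e\ge\ell^{-1/2}$. Every $G_j(x)$ is orthogonal to $x$ by the normal equation, whatever the data. Hence $y\perp x$, and $y^\top v=y^\top e\ge\eta r$.

*(d) Descent.* It follows that
$$\|x+\eta ry-v\|^2\le\varrho^2-\eta^2r^2.$$
Since $\|x+\eta ry\|\ge1$, normalization is projection onto the unit ball and cannot increase the distance to $v$. Rounding moves a unit vector by at most $\zeta$. One child of $x$ therefore has distance at most
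$$\varrho-\frac{\eta^2r^2}{2\varrho}+\zeta\le\varrho-\zeta$$
from $v$. The root has distance at most $2r$, and the depth is at least $2r/\zeta$. Some node must be within $\gamma r$ of $v$.

Finally, each edge has length at most $\eta r+\zeta$, so all nodes are within $Cr$ of $v$. There are at most $N_0$ nodes, and (S.6) bounds the number of possible spans by $e^{Cp}$. ∎

## S.2 Proof of Theorem 2

Write $d=d(\hat\theta_k,\theta_k)$, and choose the labeling that attains it. We may assume that $d$ is below a small constant. Let $\hat l$ be the estimated version of (1). The difference of the two posterior probabilities is $\tanh(l/2)$, so
$$\mathcal E_k(\hat{\mathcal C}_k)\le\mathbb E\big[|l|\,\mathbf 1\{|l|\le|\hat l-l|\}\big].$$
Within either component, $l$ and $\hat l-l$ are jointly Gaussian. Moreover $\operatorname{Var}(l)\ge\Delta_0^2$, $\mathbb El^2\le C$ and $\mathbb E(\hat l-l)^2\le Cd^2$. Thus $\hat l-l=\lambda l+W$, where $W$ is independent of $l$, $|\lambda|\le Cd\le1/2$ and $\mathbb EW^2\le Cd^2$.

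The event in the display implies $|l|\le2|W|$. The density of $l$ is at most $1/\Delta_0$, so the expectation within each component is at most $4\mathbb EW^2/\Delta_0\lesssim d^2$. ∎

## S.3 Proof of Theorem 3

Set all outlier data to zero. For a unit vector $v$ near $e_1$ and a small scalar $\tau$, let $P_{v,\tau}$ have $w=1/2$, $\Sigma=I$ and means $(\tau\mp\Delta_0/2)v$. Then $\Delta=\Delta_0$, $\beta=\Delta_0v$ and $\delta=\Delta_0\tau$. Convexity of the Kullback–Leibler divergence gives
$$\mathrm{KL}(P_{v,\tau}\|P_{v',\tau'})\le Cs^2,\qquad s=\|v-v'\|+|\tau-\tau'|.$$
The two parameters are at $d$-distance at least $cs$.

We also need separation for the clustering loss, when either $\tau=\tau'=0$ or $v=v'$. Put $L(z)=v^\top z-\tau$, and define $L'$ similarly. Let $\phi$ be the standard Gaussian density and $\Omega=\{|v^\top z|\vee|v'^\top z|\le1\}$. On $\Omega$, the two component densities of $P_{v,\tau}$ differ by at least $c|L|\phi$. Where two Bayes rules disagree, any rule disagrees with one of them. Therefore
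$$\mathcal E_{v,\tau}(\mathcal C)+\mathcal E_{v',\tau'}(\mathcal C)\ge c\min_\pm\int_{\Omega\cap\{\pm LL'<0\}}(|L|\wedge|L'|)\,\phi\ge cs^2.$$
For the last step, $\{LL'<0\}$ is a double wedge or a strip, with angle or width of order $s$. Its middle third contains a subset of $\Omega$ of Gaussian measure at least $cs$ on which $|L|\wedge|L'|\ge cs$. The integral over $\{LL'>0\}$ is at least a constant.

Consider now $N\ge8$ hypotheses, any two of which differ in one of these ways by $s\ge\varrho/8$ on some task. Suppose their pairwise divergences are at most $(\log N)/6$. Fano's inequality shows that every test has average error at least
$$1-\frac16-\frac{\log2}{\log N}\ge\frac12.$$
The separations above then give the lower bounds $c\varrho$ and $c\varrho^2$.

Let $\mathcal V_\varrho$ consist of the vectors $(\sqrt{1-\|y\|^2},y)$, where $y$ ranges over a maximal $\varrho/8$-separated subset of the ball of radius $\varrho$ in $\mathbb R^{p-1}$. Then $|\mathcal V_\varrho|\ge8^{p-1}$, and its points are within $2\varrho$ of $e_1$. We use three families, in which unspecified tasks follow $P_{e_1,0}$.

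1. All tasks in $S$ follow $P_{v,0}$ for one $v\in\mathcal V_\varrho$, with $\varrho=c(1\wedge\sqrt{p/n_S})$.
2. One fixed task follows $P_{v,0}$ with $v\in\mathcal V_\varrho$, and $\varrho=c(1\wedge h\wedge\sqrt{p/n})$.
3. One of the $|S|$ tasks follows $P_{e_1,i\varrho/8}$ for some $i\in[8]$, with $\varrho=c(1\wedge\sqrt{(\log K)/n})$. Here $N=8|S|$ and $\log N\gtrsim\log K$.

For small $c$, each family lies in the model and satisfies the divergence condition. The largest of the three radii has order $\mathcal R\wedge1$. ∎

## S.4 Proof of Theorem 4

**(i)** Every task in $S$ is large, so its anchor and pseudo-labels do not depend on other tasks' data. We condition only on parts 1 and 5–9 of the tasks in $S$, and on any supplied directions. The event of Lemma 5 is uniform over the outlier data and the current iterate. Independence from the outliers is therefore used in only two remaining places in the proof of Theorem 1.

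The first is the bound on $\tilde u$ in a round $t<t^*$. Write $r=r_t$ and $m=\min_{j\in J}m_{jt}$. Fix a subspace $V$ in the family of Lemma 5 with $\rho(V,v)\le\gamma r$. For $j\in J$, we have $\rho(V,b_j)\le2\gamma r$. By Lemma 3, task $j$'s fit is within
$$2C_0\gamma r+r/24+c_1r\le r/6$$
of $v$, except with probability $\exp(CN_0-cmr^2)$.

These failures are independent across $J$. The probability of at least $\alpha K$ failures for some such $V$ is at most
$$e^{Cp}\,2^K\exp\{\alpha K(CN_0-cmr^2)\}.$$
This has the form in (S.3) and is summable over the rounds in the same way. Outside this event, more than $K/2$ fits lie within $r/6$ of $v$. The ball defining $\tilde u$ then has radius at most $r/3$ and contains one of these fits. Thus $\rho(\tilde u,v)\le r/2$, as required.

The second place is Step (III). Let $\hat\varphi_u$ be the empirical characteristic function along $u$, computed from the $m$ observations of part 4. For every $u$,
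$$|\hat\varphi_u(t)-\hat\varphi_{v_k}(t)|\le|t|\,\|u-v_k\|\,\Big\|\frac1m\sum_iZ_iZ_i^\top\Big\|^{1/2}.$$
The last factor is bounded w.h.p. because task $k$ is large. Apply Hoeffding's inequality at the fixed directions $\pm v_k$. This gives the bound in (III) without independence from $\hat u$. The proof of Theorem 2 is deterministic and is unchanged.

**(ii)** Take $\varrho=c(1\wedge\sqrt{p/n})$, and draw $v$ uniformly from $\mathcal V_\varrho$. Generate task 1 from $P_{v,0}$. Draw $v'$ independently from the posterior of $v$ given task 1. This draw is a randomized test, so Fano's inequality gives $\mathbb P(v'\ne v)\ge1/2$.

Generate tasks $2,\dots,s$ from $P_{v,0}$ and tasks $s+1,\dots,2s-1$ from $P_{v',0}$. Set the other data to zero. Given $v$, this is an admissible model with $S=[s]$. By symmetry, given $v'$, it is an admissible model with $S=\{1,s+1,\dots,2s-1\}$.

When $v\ne v'$, any estimate for task 1 has error at least $c\varrho$ for one of the two parameters. Similarly, any clustering rule has excess error at least $c\varrho^2$ for one of them. For each loss, one of the two interpretations therefore has failure probability at least $1/4$. ∎

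## S.5 Proof of Theorem 5

The condition $\mathcal R_k\le c_*$ gives
$$n_j\ge\alpha c_*^{-2}\log K\quad(j\in J\cup\{k\}),\qquad Kn_{\max}\ge c_*^{-2}(p\vee K\log K).\tag{S.8}$$
For assertion (ii), it is enough to show that $\mathcal U$ has bounded size and contains a vector with gap at least $g_0/2\ge2g$ for every task in $S$. Lemma 1(ii) and (S.8) then apply on part 9.

### S.5.1 Algorithm 2

We use $w_j(1-w_j)\ge c_w/2$ and $c_wg_0^2\ge225c_\Sigma/\alpha^2$.

With high probability, $\|\hat\Gamma_j-\Gamma_j\|\le1$ for every large $j\in S$. Its leading eigenvector then satisfies
$$c_\Sigma+w_j(1-w_j)(a_j^\top\nu_j)^2\ge a_j^\top\Gamma_ja_j\ge w_j(1-w_j)g_0^2-2.$$
Hence $(a_j^\top\nu_j)^2\ge g_0^2-6c_\Sigma/c_w\ge g_0^2/4$, which proves (i).

Now suppose $h\le c_*$. With high probability,
$$\sup_{q\in[0,1]^J}\Big\|\frac1K\sum_{j\in J}q_j(\hat\Gamma_j-\Gamma_j)\Big\|\le1.\tag{S.9}$$
Indeed, convexity reduces the supremum to at most $2^K$ vertices. Bernstein's inequality and a net bound the failure probability by $2^{K+1}9^pe^{-cKn_{\max}}$, and (S.8) applies.

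For any projection $P$ of rank at most $\ell_0$, (S.9) gives
$$\frac1K\sum_{j\in J}\operatorname{tr}(P\hat\Gamma_j)\le\ell_0(c_\Sigma+1)+M^2\le3c_\Sigma\ell_0.$$
Thus Lemma 4 applies in Step 1. Let $P$ now project onto the returned vectors, and put $z=(I-P)v_k$. By (S.2) and (S.9),
$$\frac{c_w}{2K}\sum_{j\in J}q_j(\nu_j^\top z)^2\le\frac{6c_\Sigma}\alpha+1\le\frac{7c_\Sigma}\alpha.$$
The tasks of $J$ with $|\nu_j^\top z|>g_0/2$ therefore have total weight at most $56c_\Sigma K/(\alpha c_wg_0^2)\le\alpha K/4$. The remaining tasks form a set $I\subseteq J$ with $|I|\ge\alpha K/4$.

For small $c_*$, (S.1) gives $|\nu_j^\top v_k|\ge3g_0/4$ for all $j\in S$. For $j\in I$, it follows that $\|P\nu_j\|\ge|\nu_j^\top Pv_k|\ge g_0/4$. Hence some returned vector has gap at least $g_0/(4\sqrt{\ell_0})=2g$ for task $j$.

Condition on part 5 and on the outlier data, which fixes $I$. By Lemma 1(ii), w.h.p. every task in $I$ selects an anchor. By Lemma 2 and (S.1), w.h.p. all these tasks then have regular pairs with $\rho(b_j,v_k)\le2c_1$, provided $c_*$ is small. Lemma 5 with $r=2$ gives, w.h.p., a node $u\in\mathcal U$ with $\rho(u,v_k)\le g_0/(8M)$. For every $j\in S$,
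$$|u^\top\nu_j|\ge3g_0/4-g_0/4=g_0/2.$$
The tree has bounded size, so (ii) follows. ∎

### S.5.2 Algorithm 3

By (S.1), for each $j\in S$ the net contains a vector with gap at least $g_0/2$. Since $|\mathcal N|\le e^{Cp}$, Lemma 1(ii) proves (i).

We bound $|\mathcal U|$ by the usual overlap argument from list decoding. Suppose two far-apart points are supported by $I$ and $I'$. Every task in $I\cap I'$ votes against one of them, so $|I\cap I'|\le\alpha^2K/4$. If $\mathcal U$ had $N=\lceil2/\alpha\rceil$ points, the union of their supports would have at least
$$N\alpha K-\binom N2\frac{\alpha^2K}4=N\alpha K\Big\{1-\frac{(N-1)\alpha}8\Big\}\ge\frac{3K}2$$
elements. This is impossible, so $|\mathcal U|\le2/\alpha$.

Suppose $h\le c_*$, and let $u^*\in\mathcal N$ be nearest to $v_k$. For small $c_*$, we have $\rho(u^*,v_j)\le\zeta_0$ for all $j\in S$. Fix $u'$ far from $u^*$, and fix $j\in J$.

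The vector $u^*$ has gap at least $g_0/2$. Thus one basis vector of $E=\operatorname{span}(u^*,u')$ has gap at least $g_0/(2\sqrt2)\ge2g$. By Lemmas 1–3, except with probability $Ce^{-cn_{\max}}$, task $j$ obtains regular pairs with $\rho(b_j,v_j)\le\zeta_0$ and
$$\rho(\mathrm{LS}(E),u^*)\le2C_0\zeta_0+\zeta_0+2\zeta_0=D\zeta_0/2.$$
It then votes for $u^*$.

For a fixed contest, the votes are independent across $J$. The probability that $J$ fails to support $u^*$ is therefore at most
$$|\mathcal N|\,2^K(Ce^{-cn_{\max}})^{\alpha^2K/8}\le K^{-8},$$
by (S.8). If $u^*$ is supported, maximality gives a point of $\mathcal U$ within $D\zeta_0$ of $u^*$. This point is within $(D+1)\zeta_0=g_0/(4M)$ of every $v_j$ with $j\in S$. By (S.1), it has gap at least $g_0/2$ for all these tasks, which proves (ii). ∎
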